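# The Price of Approximate Contrastive Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the minimum distance model of contrastive learning, each membership query is answered together with a closest instance of opposite label. Suppose that this instance is closest only up to a factor $\alpha$. Can a better choice of metric make up for the loss in accuracy? We show that in general it cannot, and we determine the cost. For all fixed $1\le\alpha<\beta\le\infty$, with the metric optimized separately for each factor, passing from $\alpha$ to $\beta$ multiplies the sample complexity on $n$ instances by $n^{\Theta(1/\alpha)}$ in the worst case. Up to a constant in the exponent, an arbitrarily small loss of accuracy is thus as expensive as an arbitrarily large one. For $\beta=\infty$, the exponent is exactly $1$ when $\alpha<3$ and exactly $1/2$ when $3\le\alpha<7$. Moreover, for fixed $k\ge2$, some metric makes $k$-CNF formulas learnable with polynomially many queries if and only if $\alpha<2$.

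## 1 Introduction

A contrastive example supplements a labeled instance with a similar instance of the other label. Mansouri, Simon, Singla, Chen and Zilles [10] formalized active learning from such examples. In their minimum distance model, the oracle returns a *closest* instance of opposite label, so one answer reveals the labels of an entire ball. They motivate the model by program synthesis, where a single designer builds both the learner and the oracle, and can therefore fit the metric to the concept class. For instance, they show that every finite class of VC dimension 1 has a metric under which two queries suffice. They also show that no metric brings the sample complexity below half the self-directed learning complexity.

Finding a closest instance is an optimization problem, and an actual oracle may solve it only approximately. The designer might hope to compensate by spreading the distances apart. If arbitrary distance functions are allowed, this always works. With metrics, however, the triangle inequality limits how far distances can be spread. We ask *how the sample complexity under the best metric depends on the approximation factor of the oracle*.

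The closest earlier study is that of Ravari et al. [16], who perturb the contrastive example and analyze thresholds and half-spaces in their usual geometry. The influence of the distance function on exact oracles has been studied for linear models [15] and shuffle ideals [14]. To our knowledge, inexact oracles have not been considered with an optimized metric, or for general concept classes. The self-directed lower bound cannot answer our question, as it does not depend on the approximation factor. In passive learning, Ashlagi et al. [2] found a related effect of the triangle inequality: balls with inner radius $r$ and outer radius $R$ are learnable in every metric space once $R\ge3r$.

Our first contribution is a sharp threshold for a standard class. Below factor 2, a suitable metric makes $k$-CNF learnable with $O(m^k)$ queries, and from factor 2 on, every metric requires $2^{m-1}/m$ queries. Our second contribution is a general upper bound. Every metric can be replaced by one that tolerates any prescribed inaccuracy, at a cost of $n^{O(1/\alpha)}\log^2n$ queries per $\alpha$-approximate query. Our third contribution is a lower bound of $n^{\Omega(1/\alpha)}$ that holds between *any* two factors $\alpha<\beta$, together with the exact exponents in Table 1.

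| | lower bound | upper bound |
|---|---|---|
| any $1\le\alpha<\beta\le\infty$ | $n^{1/(22\alpha)}$ | $O(n^{33/\alpha}\log^2 n)$ |
| $1\le\alpha<3$, $\beta=\infty$ | $\Omega(n/\log n)$ | $n$ |
| $3\le\alpha<7$, $\beta=\infty$ | $n^{1/2-o(1)}$ | $O(n^{1/2}\log n)$ |

*Table 1: Worst-case growth of the best-metric sample complexity when the approximation factor increases from $\alpha$ to $\beta$, for fixed $\alpha,\beta$ and large domain size $n$.*

## 2 A Model of Approximate Contrastive Learning

Let $\mathcal X$ be a finite domain of size $n\ge2$, and let $\mathcal C$ be a class of at least two concepts $C\subseteq\mathcal X$. We identify concepts with their indicator functions. For a metric $d$, write $B(x,r)=\{p\mid d(x,p)\le r\}$ and $d(x,C)=\min_{p\in C}d(x,p)$. The symbol $\log$ denotes the binary logarithm.

We use the protocol of [10]. A deterministic learner queries an instance $x$ and receives its label under the target, along with an adversarially chosen element of a contrast set. If that set is empty, it receives the dummy response $\omega$. Learning ends when only one concept is consistent with the answers.

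**Definition 1.** For $\alpha\ge1$, the *$\alpha$-approximate contrast set* is
$$\mathrm{CS}^d_\alpha(x,C)=\{x'\mid C(x')\ne C(x),\ \ d(x,x')\le\alpha\, d(x,x'')\text{ whenever }C(x'')\neq C(x)\}.$$
Let $\mathcal S^d_\alpha(\mathcal C)$ be the optimal worst-case number of queries for learning $\mathcal C$ with these contrast sets. Define
$$\mathcal S_\alpha(\mathcal C)=\min_{d\text{ metric}}\mathcal S_\alpha^d(\mathcal C),\qquad \mathcal S_\infty(\mathcal C)=\sup_{\alpha\ge1}\mathcal S_\alpha(\mathcal C),\qquad \mathrm{Gap}_{\alpha,\beta}(n)=\max_{\mathcal C}\frac{\mathcal S_\beta(\mathcal C)}{\mathcal S_\alpha(\mathcal C)},$$
where the maximum ranges over all classes on at most $n$ instances.

The case $\alpha=1$ is the minimum distance model. Larger contrast sets give the adversary more freedom, so $1\le\mathcal S_\alpha(\mathcal C)\le\mathcal S_\beta(\mathcal C)\le n$ for $\alpha\le\beta$. A learner for $\mathrm{CS}^d_\alpha$ also succeeds against an exact oracle that uses an unknown distance $d'$ with $d\le d'\le\alpha d$.

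**Remark 2.** Neither approximation nor the triangle inequality has any cost by itself. For any distance function $d$, we have $\mathrm{CS}^{d^t}_\alpha=\mathrm{CS}^d_1$ once the exponent $t$ is large enough. Conversely, adding a large constant to all distances between distinct points makes a symmetric $d$ satisfy the triangle inequality, and leaves $\mathrm{CS}^d_1$ unchanged.

Recall that a metric $u$ is an *ultrametric* if $u(x,z)\le\max\{u(x,y),u(y,z)\}$ for all $x,y,z$.

**Proposition 3.** *$\mathcal S_\infty(\mathcal C)$ is the minimum of $\mathcal S_1^u(\mathcal C)$ over all ultrametrics $u$.*

*Proof.* Powers of an ultrametric are ultrametrics, so Remark 2 gives $\mathcal S_\alpha(\mathcal C)\le\mathcal S_1^u(\mathcal C)$ for every $\alpha$. Conversely, let $d$ be an optimal metric for the factor $n$. Let $u(x,y)$ be the minimum, over all sequences of instances leading from $x$ to $y$, of the largest $d$-distance between consecutive members. Then $u$ is an ultrametric with $u\le d\le nu$. Hence $\mathrm{CS}^u_1\subseteq\mathrm{CS}^d_n$, and $\mathcal S^u_1(\mathcal C)\le\mathcal S_n(\mathcal C)\le\mathcal S_\infty(\mathcal C)$. $\square$

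**Example 1.** Monotone monomials have $\mathcal S_\infty=1$. List $\{0,1\}^m$ as $x_1,x_2,\dots$ in order of Hamming weight, and let $u(x_i,x_j)=\max\{i,j\}$ for $i\ne j$. The query $x_1$ reveals the positive instance of least weight, which determines the target.

All of our lower bounds start from the following variant of the classical adversary argument for singletons [1].

**Lemma 4.** *Let $\emptyset\ne C\in\mathcal C$ and $I\subseteq\mathcal X\setminus C$, and suppose that $C\cup\{p\}\in\mathcal C$ for all $p\in I$. For every metric $d$, there is a set $Z\subseteq\mathcal X\setminus C$ with $|Z|\le\mathcal S^d_\alpha(\mathcal C)$ such that every $p\in I$ satisfies $\alpha\,d(z,p)<d(z,C)$ for some $z\in Z$.*

*Proof.* We may assume $I\neq\emptyset$. Run an optimal learner on the target $C$, and always return a closest instance of opposite label. In each round, exactly one of the query and the contrastive example is negative. Let $Z$ consist of these negative instances.

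Suppose that some $p\in I$ satisfies $\alpha d(z,p)\ge d(z,C)$ for all $z\in Z$. Then $p\notin Z$, so all labels are also correct for $C\cup\{p\}$. The answer to a positive query is still a closest negative instance. The answer to a negative query $z$ lies at distance $d(z,C)\le\alpha d(z,p)$, so it is still admissible. Thus the learner has not distinguished $C$ from $C\cup\{p\}$, a contradiction. $\square$

## 3 Sample Complexity Under Various Approximation Factors

We begin with **Boolean formulas**.

**Theorem 5.** *Fix $k\ge2$, and let $\mathcal C$ be the class of $k$-CNF formulas or the class of $k$-term DNF formulas over $\{0,1\}^m$. For all large $m$,*
$$\mathcal S_\alpha(\mathcal C)\le2^k\binom mk\ \text{ if }\alpha<2,\qquad\qquad \mathcal S_\alpha(\mathcal C)\ge\frac{2^{m-1}}{m}\ \text{ if }\alpha\ge2 .$$

*Proof.* Let $\alpha<2$. Every $k$-term DNF is equivalent to a $k$-CNF, so it suffices to learn $k$-CNF. There are $2^k\binom mk$ subcubes $Q$ of codimension $k$. For large $m$, we can choose pairwise distinct representatives $h_Q\in Q$. Let $H$ be the set of representatives. Put $h_Q$ at distance 1 from each point of $Q\setminus H$, and give all other pairs of distinct points distance 2. This defines a metric.

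The learner queries all of $H$. If $h_Q$ is negative, then the oracle returns a point at distance 1 if and only if $Q\setminus H$ contains a positive instance. The learner therefore knows on which subcubes $Q$ the target vanishes. The union of these subcubes is the set of negative instances.

Now let $\alpha\ge2$, let $d$ be any metric, and let $q=\mathcal S^d_\alpha(\mathcal C)$. For $i\in[m]$ and $b\in\{0,1\}$, put $C_{i,b}=\{x\mid x_i\ne b\}$. The concepts $C_{i,b}$ and $C_{i,b}\cup\{p\}$ can be written both as 2-term DNFs and as 2-CNFs. Apply Lemma 4 to $C_{i,b}$ and its complement, obtaining a set $Z_{i,b}$ of size at most $q$.

Fix $p\in\{0,1\}^m$. For each $i$, choose $z^i\in Z_{i,p_i}$ with $2d(z^i,p)<d(z^i,C_{i,p_i})$. Let $z$ be a point closest to $p$ among $z^1,\dots,z^m$. For every $i$,
$$d(z^i,z)\le d(z^i,p)+d(p,z)\le2d(z^i,p)<d(z^i,C_{i,p_i}),$$
so $z$ agrees with $p$ in coordinate $i$. Hence $z=p$. The $2m$ sets $Z_{i,b}$ thus cover the cube, and $2mq\ge2^m$. $\square$

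The concepts in the lower bound are decision lists with at most two label alternations. For these lists, [10, Corollary 16] gives an exponential lower bound under the Hamming distance. From factor 2 on, such a bound holds under every metric.

We now turn to **arbitrary concept classes**. A family of sets is *laminar* if any two of its members are disjoint or nested.

**Definition 6.** A *hierarchy* is a laminar family of nonempty subsets of $\mathcal X$ that contains $\mathcal X$ and all singletons. It is an *$(\alpha,\tau)$-hierarchy* for $d$ if every ball $B(x,r)$ is covered by at most $\tau$ members, each contained in $B(x,\alpha r)$.

It suffices to check this condition when $r$ is the distance from $x$ to some other instance. There are fewer than $n^2$ such pairs $(x,r)$, and we call them *relevant*.

**Lemma 7.** *If $d$ has an $(\alpha,\tau)$-hierarchy, then $\mathcal S_\infty(\mathcal C)\le(1+\tau\lceil\log n\rceil)\,\mathcal S^d_\alpha(\mathcal C)$ for every $\mathcal C$.*

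*Proof.* For $p\neq p'$, let $u(p,p')$ be the size of the smallest member containing both points. This is an ultrametric. If $K$ is a member and $p\in K$, then all points of $K$ are closer to $p$ than all points outside $K$. So one exact query at $p$ finds an instance of any prescribed label in $K$, or shows that there is none. By Proposition 3, it suffices to simulate a query $x$ to $\mathrm{CS}^d_\alpha$ with $1+\tau\lceil\log n\rceil$ exact queries under $u$.

First obtain the label of $x$. Let $0=r_0<r_1<\dots<r_s$ be the distances from $x$ under $d$. *Test $i$* searches the at most $\tau$ members covering $B(x,r_i)$ for the opposite label. If it succeeds, it yields such an instance in $B(x,\alpha r_i)$. If it fails, there is none in $B(x,r_i)$.

Regard test $0$ as failed and test $s+1$ as successful. Bisect while maintaining a failed lower endpoint and a successful upper endpoint. After at most $\lceil\log n\rceil$ tests, we have an $i$ such that test $i-1$ fails and test $i$ succeeds. If $i=s+1$, return $\omega$. Otherwise all instances of opposite label are at distance at least $r_i$, so the instance found by test $i$ is admissible. $\square$

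Definition 6 is a version, for all radii at once, of the sparse partitions of Jia et al. [8]. Filtser [7] constructs such partitions with the exponential shifts of [12, 13]. The hierarchical versions for general metrics that we know of [6, 8] separate consecutive scales by logarithmic or polylogarithmic factors, which we cannot afford when $\alpha$ is constant.

**Lemma 8.** *Every metric on $n$ points has*

1. *an $\big(\alpha,\ \lceil(2n^2)^{16/(\alpha-1)}\ln(2n^2)\rceil\big)$-hierarchy for every $\alpha>1$, and*
2. *a $(2^k-1,\ kn^{1/k})$-hierarchy for every integer $k\ge2$.*

*Proof. (Sketch.)* For statement 1, we recursively split clusters into clusters of half the diameter, as in [3], using independent exponential shifts in different clusters. The clusters meeting a fixed ball are then dominated by a branching process with geometric offspring. Such a process has a geometric tail regardless of its depth, which permits a union bound over all balls. For statement 2, we merge clusters whenever a ball meets too many of them, in the spirit of [5]. The full proof is in the appendix. $\square$

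**Theorem 9.** *For all $1\le\alpha\le\beta\le\infty$, we have $\mathrm{Gap}_{\alpha,\beta}(n)=O(n^{33/\alpha}\log^2n)$, with an absolute implied constant.*

*Proof.* For $\alpha\le33$, use $\mathrm{Gap}_{\alpha,\beta}(n)\le n$. For $\alpha>33$, apply Lemmas 7 and 8 to an optimal metric for the factor $\alpha$, and note that $32/(\alpha-1)\le33/\alpha$. $\square$

In particular, once the factor reaches $\log n$, any further loss of accuracy multiplies the sample complexity by only $O(\log^2n)$. The ultrametric that achieves this is constructed from $d$ and $\alpha$, without reference to the concept class.

## 4 Lower Bounds

The classes in this section are built as follows. Fix $\alpha$, and let $G$ be a finite graph on a vertex set $V$, with edge lengths at least 1. Let $\ell$ be its shortest-path distance, which is infinite between components. Let $H$ be a finite nonempty set of pairs $h=(v,r)$ with $v\in V$ and $r\ge1$. Put
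$$I_h=\{p\mid vp\text{ is an edge of length }r\},\qquad O_h=\{x\in V\mid \ell(v,x)\le\alpha r\}.$$
With $s=\lceil\sqrt{|H|}\rceil$, the domain consists of $V$ and the *address instances* $a_0,\dots,a_s,b_0,\dots,b_s$. Give each $h\in H$ its own pair $(i,j)\in[s]^2$, and set
$$C_h=(V\setminus O_h)\cup\{a_i,b_j\}.$$
The class $\mathcal C(G,H)$ consists of all concepts $C_h$ and $C_h\cup\{p\}$ with $h\in H$ and $p\in I_h$.

**Lemma 10.** $\mathcal S_\alpha(\mathcal C(G,H))\le3$.

*Proof.* Choose $\Lambda$ larger than $\alpha r$ for all $(v,r)\in H$. Use the distance $\min\{\ell,\Lambda\}$ on $V$, distance 1 among the $a_i$, distance 1 among the $b_j$, and distance $\Lambda$ between these three groups. This is a metric. The queries $a_0$ and $b_0$ must be answered with $a_i$ and $b_j$, which reveals $h=(v,r)$. The third query is $v$. If the target is $C_h\cup\{p\}$, then $p$ is the only admissible answer. If the target is $C_h$, then the answer lies in $C_h$. $\square$

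### 4.1 A Lower Bound for Any Two Factors

**Theorem 11.** *Let $1\le\alpha<\beta\le\infty$. For every sufficiently large $n$, there is a class $\mathcal C$ on at most $n$ instances with*
$$\mathcal S_\alpha(\mathcal C)\le3\qquad\text{and}\qquad\mathcal S_\beta(\mathcal C)\ge3n^{1/(22\alpha)}.$$

*Proof. (Sketch.)* We take $G$ to be an expander of large girth with many finely spaced edge lengths. Suppose that some metric $d$ allows fast learning with factor $\beta$. By Lemma 4, each set $I_{v,r}$ is covered by few $d$-balls whose $\beta$-fold enlargements avoid $C_{v,r}$. Expansion lets us pass to a subfamily of balls along which one can always keep walking. In this subfamily, choose the ball whose radius is largest relative to its $r$. A walk of suitable length then reaches $C_{v,r}$ without leaving the enlargement of that ball, which is a contradiction. The full proof is in the appendix. $\square$

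Theorems 9 and 11 together answer our question.

**Corollary 12.** *For all fixed $1\le\alpha<\beta\le\infty$, we have $\mathrm{Gap}_{\alpha,\beta}(n)=n^{\Theta(1/\alpha)}$ as $n\to\infty$. The constants in the exponent depend on neither $\alpha$ nor $\beta$.*

### 4.2 Tight Exponents for Small Factors

For $\beta=\infty$, Proposition 3 lets us restrict attention to ultrametrics. There are few hierarchies, so a counting argument becomes available.

**Theorem 13.** *Fix $\alpha\ge1$.*

1. *If $\alpha<3$, then $\Omega(n/\log n)\le\mathrm{Gap}_{\alpha,\infty}(n)\le n$.*
2. *If $3\le\alpha<7$, then $n^{1/2-o(1)}\le\mathrm{Gap}_{\alpha,\infty}(n)\le O(n^{1/2}\log n)$.*
3. *If $\alpha\ge7$, then $\mathrm{Gap}_{\alpha,\infty}(n)=O(n^{1/3}\log n)$.*

*Proof. (Sketch.)* The upper bounds come from Lemmas 7 and 8. For the lower bounds, we count subgraphs of a graph of large girth, as Matoušek [11] does for metric embeddings. An ultrametric that allows fast learning would give too short a description of the subgraph. For statement 2, we use the construction of Behrend [4] and Ruzsa and Szemerédi [17]. The full proof is in the appendix. $\square$

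The exponent therefore jumps at $\alpha=3$ and next at $\alpha=7$.

## 5 Conclusions

The accuracy of a contrast oracle cannot in general be replaced by a good choice of metric. Every increase of a constant approximation factor is polynomially expensive for some class, and for $k$-CNF the entire transition from polynomial to exponential sample complexity occurs at factor 2. On the other hand, an $\alpha$-approximate oracle is never more than $n^{O(1/\alpha)}\log^2n$ times as useful as an exact oracle for a suitable hierarchical clustering of the domain.

These results concern deterministic learners on finite domains and do not address running time. The constants $1/22$ and $33$ are not optimized, and the exact exponent of $\mathrm{Gap}_{\alpha,\infty}(n)$ remains open for $\alpha\ge7$.

## A Appendix

### Proof of Lemma 8

**Statement 1.** Let $\lambda=\ln(2n^2)$. Starting from $\mathcal X$, split each cluster $K$ of diameter $\Delta>0$ as follows. For each $c\in K$, draw a fresh exponential variable $\delta_c$ of mean 1. If some $\delta_c$ exceeds $\lambda$, the split *aborts* and $K$ has no children. Otherwise, each $p\in K$ selects a point $c\in K$ maximizing
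$$\delta_c-4\lambda\, d(p,c)/\Delta,$$
and the points selecting the same $c$ form a child of $K$.

The maximum is at least $\delta_p\ge0$, so $d(p,c)\le\Delta/4$. Children therefore have diameter at most $\Delta/2$. A laminar family has at most $n-1$ members of size at least 2, so at most $n(n-1)$ variables are drawn. The probability of any abort is thus less than $n^2e^{-\lambda}=1/2$. If there is no abort, the clusters form a hierarchy.

For $t\ge0$, let $\Gamma(t)$ be the geometric distribution on $\{1,2,\dots\}$ with success probability $e^{-t}$. We use the standard fact that a sum of $\Gamma(t)$ many independent $\Gamma(t')$ variables, independent of their number, has distribution $\Gamma(t+t')$.

Fix a relevant pair $(x,r)$, and put $B=B(x,r)$, $a=8\lambda r$ and $\Delta_0=(\alpha-1)r$.

*One split.* We claim that the number of children of $K$ meeting $B$ is stochastically dominated by $\Gamma(w)$, where $w=a/\Delta$. The argument is that of [13]. Put $Y_c=\delta_c-4\lambda d(x,c)/\Delta$ for $c\in K$. If a point of $B$ selects $c$, the triangle inequality gives $Y_c\ge\max_{c'}Y_{c'}-w$. So it suffices to bound the number of $c$ with this property, without conditioning on whether the split aborts.

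For $1\le j<|K|$, condition on the $(j+1)$st largest value $y$ and on the set of the $j$ indices with larger values. These $j$ values are then independent. By memorylessness, each is at most $y+w$ with probability at most $1-e^{-w}$. More than $j$ values lie within $w$ of the maximum only if all these events occur, which has probability at most $(1-e^{-w})^j$. This proves the claim.

*All splits.* Call a cluster *small* if its diameter is at most $\Delta_0$. Let $F(K)$ count the maximal small clusters that meet $B$ in the process started at $K$. For small $K$, we have $F(K)\le1$. For $K$ of diameter $\Delta>\Delta_0$, we show by induction on $|K|$ that $F(K)$ is dominated by
$$\Gamma(2a/\Delta_0-a/\Delta).$$
Given the split of $K$, the variables $F(K')$ of its children are independent, and they vanish unless $K'$ meets $B$. Each child has diameter at most $\Delta/2$, so each $F(K')$ is dominated by $\Gamma(2a/\Delta_0-2a/\Delta)$. This holds by induction if $K'$ is not small, and trivially if it is. Summing at most $\Gamma(a/\Delta)$ such variables completes the induction.

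Thus $F(\mathcal X)$ is dominated by $\Gamma(t)$ with $t=2a/\Delta_0=16\lambda/(\alpha-1)$. For $\tau=\lceil\lambda e^t\rceil$, we get
$$\Pr[F(\mathcal X)>\tau]\le(1-e^{-t})^\tau\le e^{-\lambda}=1/(2n^2).$$
So with positive probability, no split aborts and $F(\mathcal X)\le\tau$ for every relevant pair. The maximal small clusters meeting $B$ then cover $B$, and they lie in $B(x,r+\Delta_0)=B(x,\alpha r)$.

**Statement 2.** Let $t=n^{1/k}$. We maintain a partition of $\mathcal X$ into blocks with ranks, starting with the singletons at rank 0. Process the relevant pairs $(x,r)$ in order of nondecreasing $r$. For each pair, do the following for $j=0,\dots,k-2$ in turn: if $B(x,r)$ meets more than $t$ blocks of rank $j$, merge these blocks into one block of rank $j+1$.

By induction, a block of rank $j$ has at least $t^j$ elements. Its diameter is at most $(2^{j+1}-2)r$, where $r$ is the current radius, because merging blocks of diameter at most $\Delta$ that meet $B(x,r)$ gives diameter at most $2\Delta+2r$.

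Directly after $(x,r)$ is processed, $B(x,r)$ meets at most $t$ blocks of each rank below $k-1$. There are at most $n/t^{k-1}=t$ blocks of rank $k-1$ altogether. So at most $kt$ blocks meet $B(x,r)$, and they all lie in $B(x,(2^k-1)r)$. The blocks ever formed, together with $\mathcal X$, are the required hierarchy. $\square$

### Proof of Theorem 11

Since $\mathcal S_\beta$ is nondecreasing in $\beta$, we may assume that $21\beta<22\alpha$. Implied constants in this proof may depend on $\alpha$ and $\beta$.

**The class.** We use the following theorem of Lubotzky, Phillips and Sarnak [9]. For distinct primes $\pi,\pi'\equiv1\pmod 4$ with $\pi'>2\sqrt\pi$, there is a connected $(\pi+1)$-regular graph with $\pi'(\pi'^2-1)$ or $\pi'(\pi'^2-1)/2$ vertices and girth at least $2\log_\pi\pi'$, whose eigenvalues other than $\pm(\pi+1)$ have absolute value at most $2\sqrt\pi$.

For large $y$, the interval $[y,2y]$ contains a prime congruent to 1 modulo 4. Taking $\pi^{7\beta}\le\pi'\le2\pi^{7\beta}$, we obtain such a graph $G$ with
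$$\text{degree }D=\Theta(n^{1/(21\beta)}),\qquad N=|V|=\Theta(n),\qquad N\le n/2,\qquad\text{girth at least }14\beta .$$
For $U,W\subseteq V$, let $e(U,W)$ count the adjacent pairs in $U\times W$. The eigenvalue bound gives
$$e(U,W)\le 2D|U||W|/N+2\sqrt{D|U||W|}.\tag{1}$$

Let $J=\lceil2/(\beta-\alpha)\rceil$, $R=\{J,J+1,\dots,2J\}$ and $T=|R|$. Since $D$ is even, Petersen's theorem decomposes $G$ into $D/2$ spanning 2-regular subgraphs. Distribute the lengths in $R$ as evenly as possible over these subgraphs. For large $n$, every vertex is then incident to at least $D/(2T)$ edges of each length. Moreover:

> **(G)** Every non-backtracking walk of length at most $6\beta J$ is the unique shortest path between its endpoints.

Indeed, the union of such a walk and a different shortest path would contain a cycle with at most $12\beta$ edges.

Let $\mathcal C=\mathcal C(G,V\times R)$. It has $O(\sqrt N)$ address instances, so its domain has size at most $n$. By Lemma 10, $\mathcal S_\alpha(\mathcal C)\le3$. Let $d$ be any metric and $q=\mathcal S^d_\beta(\mathcal C)$. We will show that
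$$q\ge D/(1600\,T^4).\tag{2}$$
Since $21\beta<22\alpha$, this proves the theorem.

**Pieces.** By Lemma 4, each set $I_{v,r}$ can be partitioned into at most $q$ *pieces*. Each piece has a *center* $c\notin C_{v,r}$ and a *radius* $\rho=d(c,C_{v,r})/\beta$, and all its elements $p$ satisfy $d(c,p)<\rho$. We call $v$ the *hub* and $r$ the *type* of the piece. Its center is either an address instance or a vertex in $O_{v,r}$. Every vertex lies in at least $D/(2T)$ pieces of each type. Distinct pieces of one type that share a vertex have distinct hubs.

*Claim 1. Fix $c$ and $r$. The pieces with center $c$, type $r$ and at least two elements have at most $D^{2\alpha}$ different hubs. If $\alpha<2$, they have at most two.*

Consider two such pieces, with hubs $v\ne v'$ and radii $\rho\ge\rho'$. Each element $p$ of the second piece satisfies $d(c,p)<\rho\le d(c,C_{v,r})$, so $p\in O_{v,r}$. In particular, $\ell(v,v')\le(\alpha+1)r$. As the second piece has two elements, the shortest path from $v$ to $v'$ can be extended to one of them without backtracking. The resulting walk has length at most $(\alpha+2)r\le6\beta J$, so (G) gives $\ell(v,v')+r\le\alpha r$.

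Thus any two of the hubs are joined by a path with at most $(\alpha-1)r/J\le2(\alpha-1)$ edges. This gives the first bound. If $\alpha<2$, the hubs are pairwise adjacent, and $G$ has no triangles. Claim 1 follows.

**Pruning.** First, consider each piece whose center $c$ is a vertex other than its hub $v$. Remove from it the successor of $v$ on the shortest path from $v$ to $c$, if it contains that vertex. Call this step (R0). Then repeatedly apply the first applicable rule among the following, until none applies.

- **(R1)** Delete a piece that has fewer than two elements.
- **(R2)** Delete a piece whose center is an address instance or, in case $\alpha<2$, a deleted vertex.
- **(R3)** Delete a vertex that lies in fewer than two pieces of some type, and remove it from all pieces.

Pruning does not change $G$, nor the hub, center or radius of any piece.

*Claim 2. Every vertex is eventually deleted.*

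Suppose not. Then some pieces survive. Choose one that maximizes the ratio $\kappa$ of radius to type. Let $v$ be its hub, $r$ its type and $c$ its center, so that $d(c,C_{v,r})=\beta\kappa r$.

Let $p$ be a surviving vertex, $e$ an edge at $p$, and $L\ge J$ an even integer. We first construct a non-backtracking walk from $p$ to a vertex $z$, not starting with $e$, such that
$$d(p,z)<\kappa L\qquad\text{and}\qquad L\le\text{length of the walk}\le\max\{L,\ 2(1+\alpha)J\}.\tag{3}$$

- *Case $L\le2J$.* The vertex $p$ lies in two surviving pieces of type $L$. Choose one whose hub $w$ satisfies $pw\ne e$, and let $z$ be its center. By (R2), $z\in O_{w,L}$. Walk from $p$ to $w$, and then along the shortest path to $z$. By (R0), this walk does not backtrack. Its length is between $L$ and $(1+\alpha)L$, and $d(p,z)<\kappa L$ by the choice of $\kappa$.
- *Case $L>2J$.* Write $L/2=r_1+\dots+r_j$ with all $r_i\in R$. In step $i$, choose a surviving piece of type $r_i$ containing the current vertex, such that the edge to its hub differs from the edge just used (from $e$, if $i=1$). Walk through that hub to another element of the piece, which is again a surviving vertex. Step $i$ has length $2r_i$, and its endpoints have $d$-distance less than $2\kappa r_i$. Summing over $i$ gives (3).

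We now choose $p$, $L$ and an initial path from $v$ to $p$. Suitable even integers exist because $(\beta-\alpha)r\ge2$.

- *If $\alpha<2$,* let $p=c$, which is a surviving vertex by (R2). Start with the shortest path from $v$ to $c$, and take an even $L\in(\alpha r,\beta r]$.
- *If $\alpha\ge2$,* let $p$ be an element of the chosen piece, so that $d(c,p)<\kappa r$. Start with the edge $vp$, and take an even $L\in((\alpha-1)r,(\beta-1)r]$.

In both cases, $L>r\ge J$. Let $e$ be the last edge of the initial path, or any edge at $p$ if that path is empty, and append the walk from (3). The result is a non-backtracking walk from $v$ to $z$. Its length exceeds $\alpha r$ and is at most $2\beta J+4\beta J$. By (G), $\ell(v,z)>\alpha r$, so $z\in C_{v,r}$. However, in both cases
$$d(c,z)\le d(c,p)+d(p,z)<\beta\kappa r=d(c,C_{v,r}).$$
This contradiction proves Claim 2.

**Counting.** Let $U$ consist of the first $u=\lceil N/(100T^2)\rceil$ deleted vertices. Let $W$ be the set of hubs of the pieces deleted by (R2) before the last vertex of $U$ is deleted. These pieces had at least two elements, because (R1) takes priority. Their centers are address instances or, only if $\alpha<2$, vertices of $U$. Since $D^{2\alpha}=o(\sqrt N)$, Claim 1 gives
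$$|W|\le O(\sqrt N)\cdot TD^{2\alpha}+2Tu\le3Tu$$
for large $n$. By (1), again for large $n$,
$$e(U,W)\le6TDu^2/N+2u\sqrt{3TD}\le Du/(8T).$$

Before its deletion, each vertex of $U$ lost its membership in at least $D/(2T)-1\ge D/(4T)$ pieces, through (R0), (R1) or (R2). There are at most $qTN$ pieces, and (R0) and (R1) together destroy at most two memberships per piece. The memberships lost through (R2) correspond to distinct adjacent pairs in $U\times W$. Therefore
$$\frac{Du}{4T}\le2qTN+\frac{Du}{8T}.$$
Hence $q\ge Du/(16T^2N)\ge D/(1600T^4)$, which is (2). $\square$

### Proof of Theorem 13

The upper bound $n$ is trivial. The other two upper bounds follow from Lemma 7 and statement 2 of Lemma 8, with $k=2$ and $k=3$. For the lower bounds, we use the following lemma.

**Lemma 14.** *Let $G$ be a bipartite graph with parts $P$ and $Q$, with $M$ edges, and with girth greater than $\alpha+1$. If $n\ge|P|+|Q|+2\lceil\sqrt{|Q|}\rceil+2$, then*
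$$3\,\mathrm{Gap}_{\alpha,\infty}(n)\ \ge\ \frac{1}{|Q|}\left(\frac{M}{\log(2n)}-2n\right).$$

*Proof.* Give all edges length 1. Consider the classes $\mathcal C(G',Q\times\{1\})$ for the $2^M$ spanning subgraphs $G'$ of $G$. They share a domain of size at most $n$. Let $q$ be the largest value of $\mathcal S_\infty$ among them. By Lemma 10, $q\le3\,\mathrm{Gap}_{\alpha,\infty}(n)$.

Fix $G'$ and an optimal ultrametric for its class, as in Proposition 3. The nonempty open balls of this ultrametric form a hierarchy. By Lemma 4, for each $v\in Q$ there are at most $q$ members whose union contains $I_{v,1}$ and avoids $C_{v,1}$. If $vp$ is an edge of $G$ but not of $G'$, the girth condition implies that $v$ and $p$ have distance greater than $\alpha$ in $G'$, so $p\in C_{v,1}$. Hence the neighbors of $v$ in $G'$ are exactly those of its neighbors in $G$ that lie in the union.

Thus $G'$ is determined by a hierarchy and a choice of at most $q$ members for each $v\in Q$. A hierarchy is a rooted tree with at most $2n-1$ nodes, whose leaves are the instances. Specifying the parent of each node shows that there are at most $(2n)^{2n}$ hierarchies. It follows that $2^M\le(2n)^{2n+q|Q|}$, which gives the claim. $\square$

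For $\alpha<3$, apply Lemma 14 to the complete bipartite graph with $\lfloor n/3\rfloor$ vertices in each part. It has girth 4, and yields $\mathrm{Gap}_{\alpha,\infty}(n)=\Omega(n/\log n)$.

For $\alpha<7$, fix an integer $k\ge3$, and let $b=\lfloor(n/2)^{1/(2k)}\rfloor$ and $t=\lceil8\log(2n)\rceil$. By the pigeonhole principle, there is a set $A\subseteq[b]^k$ of at least $b^{k-2}/k$ vectors of equal Euclidean norm. Put
$$P=[b]^k\times A,\qquad Q=\{0,\dots,t-1\}\times[tb]^k,$$
and join $(x,a)\in P$ to $(i,\,x+ia)\in Q$ for each $i\in\{0,\dots,t-1\}$.

Two neighbors of $(x,a)$ determine $x$ and $a$, so there is no 4-cycle. A 6-cycle would give distinct vertices $(x_1,a_1),(x_2,a_2),(x_3,a_3)\in P$ and pairwise distinct indices $i,j,l$ with
$$x_1+ia_1=x_2+ia_2,\qquad x_2+ja_2=x_3+ja_3,\qquad x_3+la_3=x_1+la_1 .$$
Adding these equations gives $(i-l)a_1+(j-i)a_2+(l-j)a_3=0$. The coefficients are nonzero and sum to zero, so one of the three vectors is a convex combination of the other two, with positive weights. Since the norms are equal, $a_1=a_2=a_3$. Then $x_1=x_2$, a contradiction. The girth is therefore at least $8>\alpha+1$.

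We have $M=t|P|$, $b^{2k-2}/k\le|P|\le n/2$ and $|Q|=b^{k+o(1)}=o(|P|)$. So for large $n$, Lemma 14 applies with $2|P|$ in place of $n$, and gives
$$3\,\mathrm{Gap}_{\alpha,\infty}(n)\ \ge\ 3\,\mathrm{Gap}_{\alpha,\infty}(2|P|)\ \ge\ \frac{8|P|-4|P|}{|Q|}\ \ge\ n^{1/2-1/k-o(1)} .$$
Since $k$ is arbitrary, $\mathrm{Gap}_{\alpha,\infty}(n)\ge n^{1/2-o(1)}$. $\square$
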